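# Weighted roof inequalities and complete descriptions of the 2-club polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 2-club of a graph is a set of nodes that induces a subgraph of diameter at most two. We extend the roof and independent 2-dominating set (I2DS) inequalities of the 2-club polytope to fractional node weights. We prove their validity and characterize those that define facets, provided that every 2-club containing a node of fractional weight is a join. With nonnegativity, the full family describes the polytope if and only if the graph has no induced house, 5-cycle or 3-sun. This class contains all bipartite graphs and admits polynomial separation. We also show that the I2DS inequalities and nonnegativity form a complete, totally dual integral description when the graph has no induced 7-cycle and no induced subgraph from an explicit family, the odd rings. This covers distance-hereditary and strongly chordal graphs. Among graphs that avoid six fixed induced subgraphs, the condition is also necessary.

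*Keywords:* Combinatorial optimization; Integer programming; 2-club polytope; Facets; Total dual integrality

## 1. Introduction

Consider a finite simple graph $G=(V,E)$ with $V\neq\emptyset$. We write $N_v$ for the set of neighbours of node $v$, $G[S]$ for the subgraph induced by $S\subseteq V$, and $dist_G$ for the distance in $G$. A set $S$ is a *2-club* if any two of its nodes are adjacent or have a common neighbour in $S$. The *2-club polytope* $P_{2c}(G)$ is the convex hull of the incidence vectors $\chi^S$ of the 2-clubs, the empty set included.

Clubs model cohesive groups in social networks (Mokken, 1979) and in protein interaction networks (Balasundaram et al., 2005). Finding a largest 2-club is NP-hard (Bourjolly et al., 2002), although polynomial algorithms exist for several graph classes (Golovach et al., 2014).

The first facets of $P_{2c}(G)$ are due to Balasundaram et al. (2005). Carvalho and Almeida (2011) generalized them to the roof inequalities. Mahdavi Pajouh et al. (2016) placed these in the larger family of independent 2-dominating set (I2DS) inequalities. They proved that I2DS separation is NP-hard and that the family, with nonnegativity, describes the polytope of a forest. They also found additional facets for cycles whose length is not a multiple of three. Their paper is the closest earlier work known to us.

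All I2DS inequalities have integer coefficients and right-hand side one. Here we allow fractional coefficients, and obtain three main results.

1. The resulting *weighted roof inequalities* are valid, and have an exact facet criterion, under a local hypothesis on the nodes of fractional weight (Proposition 1). For 0–1 weights the hypothesis is empty, so the roof and I2DS facet theorems are special cases in every graph.
2. With nonnegativity, the full family describes $P_{2c}(G)$ exactly when $G$ has no induced house, 5-cycle or 3-sun (Proposition 2). This covers all bipartite graphs and all graphs of girth at least six.
3. The I2DS description extends from forests to all graphs with no induced 7-cycle or odd ring, and it is totally dual integral there (Proposition 4). Among graphs with no induced house, 3-sun, $C_5$, $C_6$, $C_9$ or $C_{12}$, it extends no further (Proposition 5).

## 2. Formulations for the 2-club problem

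We write $x(S)=\sum_{v\in S}x_v$ and $t^+=\max\{t,0\}$. The *square* $G^2$ has node set $V$, and its edges are the pairs at distance one or two in $G$. A set is *2-independent* if it is independent in $G^2$. It is *2-dominating* if every node is within distance two of it.

The polytope $P_{2c}(G)$ contains the origin and the unit vectors, so it has dimension $|V|$. For an independent set $I$ of $G$, consider

$$x(I)-\sum_{v\notin I}(|N_v\cap I|-1)^+x_v\le 1. \tag{1}$$

The known families arise as follows.

(a) Sets with two nodes give the integer formulation of Bourjolly et al. (2002).

(b) The 2-independent sets give the inequalities of Balasundaram et al. (2005).

(c) An independent triple, together with a 2-independent set at distance more than two from it, gives the inequality in Proposition 2 of Carvalho and Almeida (2011).

(d) The independent 2-dominating sets give the I2DS inequalities of Mahdavi Pajouh et al. (2016).

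The *I2DS system* consists of $x\ge0$ and the inequalities in (d). We denote its solution set by $Q(G)$. Adding to $I$ a node at distance more than two from $I$ raises one coefficient of (1) from 0 to 1 and changes no other. Hence every inequality (1) is dominated, coefficient by coefficient, by an I2DS inequality.

### 2.1. Joins and rings

A *join* is a set of nodes that is a singleton or has a partition into nonempty *sides* $A$ and $B$, with every node of $A$ adjacent to every node of $B$. Every join is a 2-club. A node together with any set of its neighbours is a join.

A *ring of order* $m\ge3$ is a graph with a Hamiltonian cycle and $m$ *marked* nodes such that:

- every marked node has degree two;
- the cycle has no three consecutive marked nodes and no two consecutive unmarked nodes.

Edges between unmarked nodes are arbitrary. A ring is *odd* if $m$ is odd. In the square of a ring, the marked nodes induce a cycle of length $m$. Rings are a version of the flowers used by Scheidweiler and Wiederrecht (2017) to describe induced cycles in squares.

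The *house* is $C_5$ with one chord. The *3-sun* is $C_6$ with three chords forming a triangle. The rings of order three on five nodes are $C_5$ and the house. Those on six nodes have 0, 1, 2 or 3 edges between unmarked nodes. They are, respectively, $C_6$, a graph with an induced $C_5$, a graph with an induced house, and the 3-sun.

We will use the following immediate fact twice.

(∗) If $G$ has no induced house or $C_5$, a node adjacent to both ends of an induced four-node path is also adjacent to its inner nodes.

Part (a) of the next lemma is, after complementation, a case of the structural domination theorem of Tuza (2008) and Bacsó (2009). Joins were related to cliques of squares by Brandstädt et al. (1997). We prove both parts directly.

**Lemma 1.** *Let $G$ have no induced house, $C_5$ or 3-sun.*

*(a) Every nonempty 2-club of $G$ is a join.*

*(b) If $G$ also has no induced $C_6$, every clique of $G^2$ is contained in a join.*

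**Proof.** Let $\Gamma$ be the complement of $G$. We claim that if $G$ has no induced $C_6$, or has diameter at most two, then every clique $T$ of $G^2$ with $|T|\ge2$ and $\Gamma[T]$ connected has a common neighbour in $G$.

Take a minimal counterexample $T$. Clearly $|T|\ge3$. If $t$ is not a cut node of $\Gamma[T]$, then $T\setminus\{t\}$ has a common neighbour $v_t$. Since $\Gamma[T]$ is connected, $v_t\ne t$. Thus $v_t\notin T$, and $t$ is its only $\Gamma$-neighbour in $T$.

Suppose two non-cut nodes $s,t$ are nonadjacent in $\Gamma$. A shortest $s$–$t$ path of $\Gamma[T]$, together with $v_s$ and $v_t$, induces in $\Gamma$ a path or cycle on at least five nodes. Then $\Gamma$ has an induced five-node path or $C_5$, so $G$ has an induced house or $C_5$. The non-cut nodes are therefore pairwise adjacent in $\Gamma$. Distinct end blocks would contain nonadjacent non-cut nodes, so $\Gamma[T]$ has no cut node and is complete.

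For distinct $r,s,t\in T$, the nodes $r,s,t,v_r,v_s,v_t$ now induce a ring of order three, which can only be $C_6$. So we are in the case of diameter at most two. Fix $t$, and let $u$ be a common neighbour of $t$ and $v_t$. For each $s\in T\setminus\{t\}$, choose a third node $r\in T$ and apply (∗) to the path $t,v_r,s,v_t$. It follows that $u$ is adjacent to all of $T$, a contradiction.

For (a), let $S$ be a 2-club with $|S|\ge2$. No node of $S$ is a common neighbour of $S$. The claim, applied to $G[S]$, shows that $\Gamma[S]$ is disconnected, so $S$ is a join. For (b), a nonempty clique of $G^2$ that is not a join has a common neighbour by the claim, and adding that neighbour gives a join. □

## 3. New valid inequalities

### 3.1. Weighted roof inequalities

In (1), a node outside $I$ is charged the amount by which the weight of its neighbours exceeds one. The same rule can be applied to fractional weights.

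Let $y\in\mathbb R^V_{\ge0}$ and $W=\{v:y_v>0\}$. We call $y$ *admissible* if $y(J)\le1$ for every join $J\subseteq W$. The *weighted roof inequality* of an admissible $y$ is

$$\sum_{v\in W}y_vx_v-\sum_{v\notin W}\bigl(y(N_v)-1\bigr)^+x_v\le1. \tag{2}$$

Let $a$ be its coefficient vector. For $v\notin W$, put $R_v=\{v\}\cup(N_v\cap W)$. Then $a(R_v)=\min\{y(N_v),1\}$. We need three more definitions.

- A *core* is a join $J\subseteq W$ with $y(J)=1$, or a set $R_v$ with $v\notin W$ and $y(N_v)\ge1$.
- A node $z\notin W$ is *free* if $a_z=0$ and $K\cup\{z\}$ is a 2-club for some core $K$ that does not contain $z$.
- A node is *tame* if every 2-club containing it is a join.

By Lemma 1(a), a node is tame whenever there is no induced house, $C_5$ or 3-sun among the nodes within distance two of it.

**Proposition 1.** *Let $G$ be any graph. In (a) and (b), let $y$ be admissible and assume that every node $v$ with $0<y_v<1$ is tame.*

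*(a) Inequality (2) is valid for $P_{2c}(G)$.*

*(b) It defines a facet if and only if the following two conditions hold:*

*(F1) every $z\notin W$ with $y(N_z)<1$ is free;*

*(F2) the restriction of $y$ to $W$ is the only solution $\eta\in\mathbb R^W$ of*

$$\begin{aligned}\eta(J)&=1&&\text{for every core }J\subseteq W,\\ \eta(N_z\cap W)&=1&&\text{for every free }z\text{ with }y(N_z)=1.\end{aligned}\tag{3}$$

*(c) Every facet other than a nonnegativity facet can be written as $\pi x\le1$. If every node $v$ with $0<\pi_v<1$ is tame, this is the weighted roof inequality of $y=\pi^+$.*

**Proof.** Let $L$ be the linear span of the incidence vectors of the cores and the unit vectors of the free nodes. We show that every 2-club $S$ satisfies $a(S)\le1$, and that equality implies $\chi^S\in L$. We may assume that $S$ meets $W$, since otherwise $a(S)\le0$.

*Case 1: $S$ contains a node $i$ with $y_i=1$.* By admissibility, $N_i\cap W=\emptyset$. Put

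$$U=S\cap N_i,\qquad S'=(S\cap W)\setminus\{i\},\qquad Z=S\setminus(W\cup U).$$

Every node of $S'\cup Z$ has a neighbour in $U$. For $u\in U$, the set $R_u$ is a core and $a_u=-y(N_u\setminus\{i\})$. Therefore

$$a(S)=1+\Bigl[y(S')-\sum_{u\in U}y(N_u\setminus\{i\})\Bigr]+a(Z)\le1,$$

because the last two terms are nonpositive.

If equality holds, the sets $(N_u\cap W)\setminus\{i\}$, $u\in U$, are disjoint with union $S'$, and $a_z=0$ for all $z\in Z$. Each $z\in Z$ is free, since $R_u\cup\{z\}$ is a join for any neighbour $u\in U$ of $z$. As $\{i\}$ is a core,

$$\chi^S=\chi^{\{i\}}+\sum_{u\in U}\bigl(\chi^{R_u}-\chi^{\{i\}}\bigr)+\sum_{z\in Z}\chi^{\{z\}}\in L.$$

*Case 2: $S$ contains no node of weight one.* Then $S$ contains a tame node and is a join. If $|S|=1$, then $a(S)<1$. Otherwise let $A,B$ be its sides.

If $W$ meets both sides, then $K=S\cap W$ is a join, and $a(S)\le y(K)\le1$. If not, we may assume that $S\cap W\subseteq A$. Choose $v\in B$ and put $K=(S\cap W)\cup\{v\}$. Then $K\subseteq R_v$ and

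$$a(S)\le a(K)\le a(R_v)\le1.$$

In both situations, $a(S)=1$ forces $K$ to be a core and $a_z=0$ for all $z\in S\setminus K$. Since $K$ meets both sides, each $K\cup\{z\}$ is a join. These nodes $z$ are therefore free, and $\chi^S\in L$. This proves (a).

Every core satisfies (2) with equality. The unit vector of a free node is the difference of the incidence vectors of two tight 2-clubs. Hence $L$ is exactly the span of the tight 2-clubs. As the right-hand side of (2) is nonzero, (2) defines a facet if and only if $L=\mathbb R^V$. Equivalently, $b=0$ must be the only solution of

$$b(K)=0\ \text{ for all cores }K,\qquad b_z=0\ \text{ for all free }z. \tag{4}$$

A node that violates (F1) occurs in no equation of (4), so (F1) is necessary. Assume (F1). For each non-free $v\notin W$, the variable $b_v$ occurs in exactly one equation, $b(R_v)=0$, which determines it from the values on $W$. After eliminating these variables and those of the free nodes, we are left with the homogeneous version of (3). This proves (b).

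For (c), let $\pi x\le\pi_0$ define a facet. The empty set gives $\pi_0\ge0$. If $\pi_0=0$, the singletons give $\pi\le0$, and the facet is a nonnegativity facet. Otherwise scale to $\pi_0=1$ and put $y=\pi^+$.

Since joins are 2-clubs, $y$ is admissible. For $v\notin W$, we have $\pi_v\le0$ and $\pi_v+y(N_v)=\pi(R_v)\le1$. Thus $\pi\le a$. By (a), every 2-club with $\pi(S)=1$ has $a(S)=1$. These 2-clubs span $\mathbb R^V$, so $\pi=a$. □

For $y=\chi^I$ with $I$ independent, (2) becomes (1) and no tameness is required. Condition (F2) holds because the singletons of $I$ are cores. Condition (F1) says that $I$ is 2-dominating. Indeed, every core meets $I$, and a node at distance two from $I$ can be added to a core $R_u$. Proposition 1 therefore contains the roof and I2DS facet theorems.

### 3.2. Complete description and separation

When all nodes are tame, Proposition 1 accounts for every facet.

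**Proposition 2.** *Nonnegativity and the inequalities (2), taken over all admissible $y$, describe $P_{2c}(G)$ if and only if $G$ has no induced house, $C_5$ or 3-sun. For these graphs, the facets other than nonnegativity facets are exactly those given by admissible vectors satisfying (F1) and (F2), and they can be separated in polynomial time.*

**Proof.** If $G$ has none of the three induced subgraphs, all nodes are tame by Lemma 1(a). Proposition 1 then gives the description and the list of facets.

Conversely, suppose $S$ induces one of the three graphs. Then $S$ is a 2-club and $G[S]$ is a ring of order three. Give weight $1/2$ to its marked nodes and weight 0 to all other nodes of $G$. The marked nodes span at most one edge, so these weights are admissible. Each unmarked node of $S$ has coefficient zero in (2). Hence $a(S)=3/2$, and (2) is not valid.

For separation, it suffices to optimize a linear function over $P_{2c}(G)$ in polynomial time. For a full-dimensional 0–1 polytope, this gives a polynomial algorithm that finds a violated facet when there is one (Grötschel et al., 1988). We use a standard biclique formulation, in the manner of Hochbaum (1998). For each edge $(u,v)$, consider the vectors $p,q\in\mathbb R^V_{\ge0}$ with

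$$p_u=q_v=1,\qquad p_s+q_t\le1\quad\text{whenever }s=t\text{ or }(s,t)\notin E.$$

The inequality matrix is the incidence matrix of a bipartite graph, so this polytope is integral. Its integer points represent the sides $A\ni u$ and $B\ni v$ of a join with incidence vector $p+q$. By Lemma 1(a), one linear program per edge, followed by a comparison with the singletons and the empty set, finds an optimal 2-club. □

Every rational weight $p/q$ with $0<p<q$ is needed for some bipartite graph. Take nodes $c_0,\dots,c_q,d$. For each $q$-subset of $\{c_0,\dots,c_q\}$, and for the set $\{d,c_1,\dots,c_{q-p}\}$, add two nodes whose neighbourhood is that set. Use no other edges.

Put weight $1/q$ on each $c_i$, weight $p/q$ on $d$, and weight 0 elsewhere. Every added node $z$ has $y(N_z)=1$. It is free, because it can be added to the core of its copy. System (3) forces $\eta_{c_i}=1/q$ and then $\eta_d=p/q$. Thus $\sum_i x_{c_i}+p\,x_d\le q$ defines a facet.

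### 3.3. Cycles

For cycles, conditions (F1) and (F2) can be solved explicitly. The result will be used in Section 4.3. We claim no novelty for item (ii), as Mahdavi Pajouh et al. (2016) already gave additional facets for those lengths.

**Proposition 3.** *For $G=C_n$ with $n\ge6$, the facets of $P_{2c}(G)$ other than nonnegativity facets are defined by:*

*(i) the I2DS inequalities;*

*(ii) $x(V)\le3$, if $n$ is not a multiple of three;*

*(iii) $x(W)\le2$, where $|W|$ is odd, $V\setminus W$ is independent, every component of $G[W]$ has one or two nodes, and every node outside $W$ has a neighbour in a two-node component.*

*In particular, for $n\ge6$, $Q(C_n)=P_{2c}(C_n)$ if and only if $n\in\{6,9,12\}$.*

**Proof.** Proposition 2 applies, and the nonempty 2-clubs are the paths on at most three nodes. Integer weights give (i). Let $y$ be admissible and not integer, and suppose that it satisfies (F1) and (F2).

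Each equation of (3) comes from a core $J$ or $R_z$. If some edge of the cycle lay in none of these cores, cutting the cycle there would give the matrix of (3) consecutive ones in each row. The matrix would be totally unimodular, and $y$ would be integer. So every edge lies in one of these cores. It follows that every $z\notin W$ is free, has both neighbours in $W$, and satisfies $y(N_z)=1$.

If $W=V$, only three-node paths can be cores, and all $n$ of them are needed in (3). The resulting system has a unique solution exactly when $3\nmid n$, and that solution is $y\equiv1/3$. This gives (ii).

Otherwise $G[W]$ is a union of $|V\setminus W|$ paths, and each node outside $W$ contributes one equation. The components contribute as follows.

- A one-node component contributes no equation, since its weight is less than one.
- A two-node component contributes at most one.
- A component with $\ell\ge3$ nodes contributes at most $\ell-2$, since only its three-node paths can be cores.

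At least $|W|$ equations are needed. Hence all components have at most two nodes, and each two-node component is a core. System (3) now says that cyclically consecutive nodes of $W$ have total weight one. Its solution is unique exactly when $|W|$ is odd, and then it equals $1/2$ throughout $W$. A node outside $W$ is free exactly when it is adjacent to a two-node component. So $W$ is as in (iii), and conversely every such $W$ satisfies (F1) and (F2) with $y=\chi^W/2$.

Finally, a set as in (iii) with $s$ two-node and $t$ one-node components exists exactly when $n=3s+2t$, $t$ is odd and $t\le s$. If $3\mid n$, this forces $t\ge3$ and $n\ge15$. Taking $t=3$ gives every multiple of three from 15 on. □

## 4. Exact upper bounds with 0–1 weights

We now ask when the fractional weights can be dropped, so that $Q(G)=P_{2c}(G)$. Call $G$ *ring-balanced* if it has no induced odd ring and no induced $C_7$.

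A cycle whose marked nodes form $s$ adjacent pairs and $t$ isolated nodes is a ring on $3s+2t$ nodes, of order $2s+t$. Starting from $(s,t)=(1,1),(0,3),(0,5)$ and increasing $s$, we see that $C_n$ is an odd ring for every $n\ge5$ except $n=7$. Hence a ring-balanced graph has no induced cycle of length five or more. It also has no induced house or 3-sun.

A hypergraph is *balanced* if it has no *odd special cycle*. Such a cycle consists of distinct nodes $d_1,\dots,d_m$ and hyperedges $e_1,\dots,e_m$, with $m\ge3$ odd, such that $e_t\cap\{d_1,\dots,d_m\}=\{d_t,d_{t+1}\}$ for all $t$ modulo $m$. We use three published theorems.

- **Berge (1989).** For every $k\ge2$, the nodes of a balanced hypergraph can be coloured with $k$ colours so that each hyperedge $e$ receives $\min\{|e|,k\}$ colours.
- **Chudnovsky et al. (2006).** A graph is perfect if and only if neither it nor its complement has an induced odd cycle of length at least five.
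- **Lovász (1972).** If a perfect graph has nonnegative integer node weights $c$ and every clique has weight at most $k$, then there are $k$ independent sets, possibly empty or repeated, that cover each node $v$ exactly $c_v$ times.

### 4.1. Rings and squares

For $D\subseteq V$, let $\mathcal H(D)$ be the hypergraph on $D$ whose hyperedges are the edges of $G[D]$ and the nonempty sets $N_v\cap D$ with $v\notin D$. The next lemma is in the spirit of the link between odd suns and balanced neighbourhood hypergraphs found by Brouwer et al. (1983).

**Lemma 2.** *If $G$ is ring-balanced and $G[D]$ has maximum degree at most one, then $\mathcal H(D)$ is balanced.*

**Proof.** Take a shortest odd special cycle. An edge of $G$ between two nonconsecutive nodes of it would split it into two shorter special cycles, one of them odd. So there is no such edge.

For each nonadjacent pair $d_t,d_{t+1}$, choose $v_t\notin D$ with $e_t=N_{v_t}\cap D$. The chosen nodes are distinct. Together with $d_1,\dots,d_m$, they induce a graph with a Hamiltonian cycle in which every $d_t$ has degree two. The degree bound on $G[D]$ excludes three consecutive nodes of $D$ on that cycle. This graph is a ring of odd order $m$, a contradiction. □

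**Lemma 3.** *The square of a ring-balanced graph $G$ is perfect.*

**Proof.** Suppose $M$ induces an odd cycle of length at least five in $G^2$. For each consecutive pair of $M$ that is nonadjacent in $G$, choose a common neighbour. Since $G^2[M]$ has no triangle, $G[M]$ has maximum degree at most one. For the same reason, each chosen node lies outside $M$ and has exactly two neighbours in $M$. We obtain an induced odd ring, a contradiction.

Since $C_5$ is self-complementary, it remains to exclude a set $M=\{w_i:i\in\mathbb Z_m\}$, with $m\ge7$ odd, in which two nodes are at distance more than two exactly when their indices are consecutive.

*Claim.* Let $a,a',b,b'$ be distinct nodes with $dist_G(a,a')>2$, $dist_G(b,b')>2$, and the other four distances at most two. If $(a,b)\in E$, then $(a',b')\in E$.

Suppose $(a',b')\notin E$. The pairs $(a,b')$ and $(b,a')$ are also nonadjacent, since otherwise one of the two large distances would be at most two. Choose common neighbours $p$ of $a,b'$, $q$ of $b,a'$, and $r$ of $a',b'$. Each has exactly two neighbours among $a,a',b,b'$.

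The seven nodes are distinct and form the cycle $a,b,q,a',r,b',p$. In the subgraph they induce, $a$ and $b$ have degree two. A shortest cycle through $a$ in this subgraph is induced and contains $p,a,b,q$. Its length must be four, so $(p,q)\in E$. By (∗), applied to the path $b',p,q,a'$, node $r$ is adjacent to $p$ and $q$. Then $\{a,b,p,q,r\}$ induces a house. This contradiction proves the claim.

Suppose $G[M]$ has an edge. By the claim, an edge $(w_i,w_{i+d})$ with $4\le d\le m-2$ yields the edge $(w_{i+1},w_{i+d-1})$. Every edge has two index differences, $d$ and $m-d$, and they have opposite parity. Reducing each of them repeatedly, we obtain edges $(w_j,w_{j+2})$ and $(w_i,w_{i+3})$.

The claim also turns $(w_i,w_{i+3})$ into $(w_{i+1},w_{i+4})$. Repeating this step gives $(w_j,w_{j+3})\in E$. But then $w_j$ is a common neighbour of $w_{j+2}$ and $w_{j+3}$, which is impossible.

So $M$ is independent in $G$, and $\mathcal H(M)$ is balanced by Lemma 2. Its hyperedges are cliques of $G^2[M]$, so they have at most $(m-1)/2$ nodes. They also cover all edges of $G^2[M]$. Berge's theorem therefore colours $G^2[M]$ properly with $(m-1)/2$ colours. This is impossible, because each colour class has at most two nodes. □

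### 4.2. Total dual integrality

A linear system is *totally dual integral* if, for every integer objective with a finite optimum, the dual linear program has an integer optimal solution. We construct such a solution by colouring the nodes of positive weight. We then rebalance the colour classes two at a time, as in the proof of Berge's theorem.

**Proposition 4.** *If $G$ is ring-balanced, the I2DS system is totally dual integral and $Q(G)=P_{2c}(G)$.*

**Proof.** Let $c\in\mathbb Z^V$, and let $k$ be the largest value of $c(S)$ over all 2-clubs $S$. Write $a^I$ for the coefficient vector of (1). It suffices to find independent sets $I_1,\dots,I_k$ with

$$a^{I_1}+\dots+a^{I_k}\ge c. \tag{5}$$

Indeed, extending them to independent 2-dominating sets preserves (5) and gives an integer dual solution of value $k$. Every integer objective then has the same maximum over $Q(G)$ and $P_{2c}(G)$, and both assertions follow.

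If $k=0$, then $c\le0$ and (5) holds. Otherwise put $W=\{v:c_v>0\}$ and $H=G[W]$. By Lemma 1(b), each clique of $H^2$ lies in a join of $H$, so its weight is at most $k$. By Lemma 3, $H^2$ is perfect. Lovász's theorem gives 2-independent sets $I_1,\dots,I_k$ of $H$ that cover each $w\in W$ exactly $c_w$ times. Among all such families, choose one that maximizes

$$\sum_{v\notin W}\bigl|\{j:N_v\cap I_j\ne\emptyset\}\bigr|. \tag{6}$$

Suppose some $v_0\notin W$ has $|N_{v_0}\cap I_j|\ge2$ and $N_{v_0}\cap I_l=\emptyset$. Put $C=I_j\cap I_l$ and $D=(I_j\cup I_l)\setminus C$. A three-node path in $G[D]$ would contain two nodes of $I_j$ or two nodes of $I_l$. Hence $G[D]$ has maximum degree at most one.

By Lemma 2 and Berge's theorem, $D$ has a partition $D_1,D_2$ such that every hyperedge of $\mathcal H(D)$ with at least two nodes meets both parts. Replace $I_j,I_l$ with $C\cup D_1$ and $C\cup D_2$. Each node is covered as often as before.

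The new sets are 2-independent in $H$. To see this, note first that a node of $C$ is at distance more than two in $H$ from every other node of $C\cup D$. Two adjacent nodes of $D$ form a hyperedge, so they are separated. If two nodes of $D$ have a common neighbour $w\in W$, then $w\notin D$, and $w$ has at most one neighbour in each of $I_j,I_l$. The two nodes then form the hyperedge $N_w\cap D$ and are also separated.

Now consider any $v\notin W$. If $N_v$ meets $C$, it meets both sets before and after the change. Otherwise it meets $\min\{2,|N_v\cap D|\}$ of the new sets. This is at least as many as before, and strictly more for $v=v_0$. So (6) increases, a contradiction.

Thus, for each $v\notin W$, either $N_v$ meets every $I_j$ in at most one node, or $N_v$ meets all $k$ sets. In the first case, $\sum_j a_v^{I_j}=0\ge c_v$. In the second case,

$$\sum_j a_v^{I_j}=k-c(N_v\cap W)\ge c_v,$$

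because $\{v\}\cup(N_v\cap W)$ is a 2-club. Finally, a node $w\in W$ has at most one neighbour in each $I_j$, so $\sum_j a_w^{I_j}=c_w$. This proves (5). □

An *asteroidal triple* consists of three pairwise nonadjacent nodes, any two of which are linked by a path that avoids the neighbours of the third.

**Corollary.** *The I2DS system is a totally dual integral description of $P_{2c}(G)$ if $G$ is (a) distance-hereditary, (b) strongly chordal, or (c) free of asteroidal triples, induced houses and induced 5-cycles.*

**Proof.** Each class is closed under induced subgraphs and excludes $C_7$. We check that none contains an odd ring.

(a) A connected distance-hereditary graph with at least two nodes has a node of degree one or a pair of twins, that is, two nodes with the same neighbours apart from each other (Bandelt and Mulder, 1986). A ring has minimum degree two, and its unmarked nodes have distinct pairs of marked neighbours. A twin of a marked node would have degree two, which would force the Hamiltonian cycle to have length three or four. But every ring has at least five nodes.

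(b) A chordal ring has no adjacent marked nodes, since a shortest cycle through them would be induced and have length at least four. In a chordal odd ring, the closed neighbourhoods of the unmarked nodes therefore form an odd special cycle on the marked nodes. But the closed neighbourhoods of a strongly chordal graph form a balanced hypergraph (Farber, 1983).

(c) An odd ring other than the house and $C_5$ has three pairwise nonadjacent marked nodes. The arcs of the Hamiltonian cycle between them show that they form an asteroidal triple. □

The corollary covers, among others, forests, block graphs, cographs, interval graphs and bipartite permutation graphs.

### 4.3. Necessity of the ring condition

Some odd rings satisfy $Q=P_{2c}$, as Proposition 3 shows for $C_6$, $C_9$ and $C_{12}$. Once six small graphs are excluded, the condition of Proposition 4 becomes exact.

**Proposition 5.** *Let $G$ have no induced house, 3-sun, $C_5$, $C_6$, $C_9$ or $C_{12}$. The following are equivalent:*

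*(i) $Q(G)=P_{2c}(G)$;*

*(ii) the I2DS system is a totally dual integral description of $P_{2c}(G)$;*

*(iii) $G$ is ring-balanced;*

*(iv) every induced subgraph of $G$ has a perfect square.*

**Proof.** Proposition 4 and Lemma 3 show that (iii) implies (ii) and (iv). Clearly (ii) implies (i).

By hypothesis, $G$ has no induced ring of order three. The square of an odd ring of larger order has an induced odd cycle of length at least five, and $C_7^2$ is the complement of $C_7$. Hence (iv) implies (iii).

Assume (i), and let $H$ be an induced subgraph of $G$. Extend a point of $Q(H)$ by zeros. At this point, the left-hand side of (1) for a set $I$ in $G$ is at most the left-hand side for $I\cap V(H)$ in $H$. The extended point thus lies in $Q(G)=P_{2c}(G)$, and so it is a convex combination of 2-clubs of $H$. Therefore $Q(H)=P_{2c}(H)$. By Proposition 3 and the hypothesis, $G$ has no induced cycle of length five or more.

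Suppose $H$ is an induced odd ring, with marked nodes $M=\{w_1,\dots,w_m\}$ in cyclic order. Then $m\ge5$, and $x(M)\le2$ is valid for $P_{2c}(H)$. If an unmarked node $u_t$ lies between $w_t$ and $w_{t+1}$, let $K_t$ consist of $u_t$ and its neighbours in $H$. Otherwise let $K_t=\{w_t,w_{t+1}\}$. Each $K_t$ is a clique of $H^2$.

Every $u_t$ has an unmarked neighbour. If it did not, then $w_t,u_t,w_{t+1}$ would all have degree two, and a shortest cycle through $u_t$ would be induced and have length at least five. So every node of $H$ lies in at least two of $K_1,\dots,K_m$. Consequently, a 2-independent set of $H$ has at most $\rho=(m-1)/2$ nodes.

Let $I$ be independent in $H$, and take neighbourhoods in $H$. The graph $H^2[I]$ arises from $|I|$ isolated nodes by turning each set $N_v\cap I$ into a clique. Each such step lowers the number of components by at most $(|N_v\cap I|-1)^+$. One node from each component forms a 2-independent set, so

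$$|I|-\sum_{v\in V(H)\setminus I}(|N_v\cap I|-1)^+\le\rho.$$

Thus the constant vector $x\equiv1/\rho$ lies in $Q(H)$. It has $x(M)=m/\rho>2$, a contradiction. Hence (i) implies (iii). □

The hypothesis of Proposition 5 holds, for instance, for all chordal bipartite graphs and all chordal graphs with no induced 3-sun.

## 5. Conclusions

Fractional weights turn the roof inequalities into a complete description of the 2-club polytope for graphs with no induced house, 5-cycle or 3-sun. The description comes with an exact facet criterion and polynomial separation. On ring-balanced graphs the weights 0 and 1 suffice, and the system is totally dual integral. By Proposition 2, it can also be separated in polynomial time on those graphs.

Two questions are left open here. One is to describe the facets that have a fractional positive coefficient at a node that is not tame. The other is to characterize the graphs with $Q(G)=P_{2c}(G)$ among those containing one of the six subgraphs excluded in Proposition 5.
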